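# Local Search for Capacitated k-Means and k-Median with Non-Uniform Hard Capacities and (1+ε)k Facilities

Claude

*Autonomous unpublished manuscript*

**Keywords:** approximation algorithm, local search, capacitated k-means, capacitated k-median

*We study clustering in a general metric with unit demands and non-uniform hard capacities, where a client pays the $q$-th power of the distance to its facility. For every fixed integer $q\ge1$ and fixed $\epsilon\in(0,1]$, we give a deterministic polynomial time $O(1/\epsilon^{2q-1})$ factor approximation that respects all capacities and opens at most $(1+\epsilon)k$ facilities. For k-means the factor is $O(1/\epsilon^3)$. To our knowledge, no constant factor was known in this setting, even in fixed dimension. For k-median the factor is $O(1/\epsilon)$, where the best published bound was $O(1/\epsilon^5)$. The algorithm is a local search on a modified objective, started from a suitable solution with at most $2k$ facilities. We also show that ordinary swap search from an arbitrary start has unbounded locality gap for non-uniform k-median at every fixed cardinality violation below 2.*

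## 1 Introduction

In capacitated clustering we are given clients and facilities in a metric space, a capacity for each facility, and a number $k$. We must open at most $k$ facilities and assign the clients to them within the capacities. Minimizing the sum of the assignment distances is the Capacitated k-Median Problem (CkM). Minimizing the sum of their squares is the Capacitated k-Means Problem.

Capacities are *uniform* if they are all equal and *non-uniform* otherwise. They are *soft* if a facility may be opened several times and *hard* if it may be opened only once. The hard non-uniform version contains the others, and it is the subject of this paper.

If no constraint may be violated, an $O(\log k)$ factor is known for CkM [2]. Constant factors are known for both objectives in fixed-parameter time with parameter $k$ [2, 6, 8]. Most polynomial time results relax one of the two constraints. The natural LP has an unbounded integrality gap for any violation factor below 2, so violations close to 1 need other tools.

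**Cardinality violation:** Aardal *et al.* [1] obtained a $(7+\epsilon)$ factor for hard non-uniform CkM with $2k$ facilities. With $(1+\epsilon)k$ facilities, Li obtained $\exp(O(1/\epsilon^2))$ for uniform capacities [19] and $O(\epsilon^{-2}\log(1/\epsilon))$ for soft non-uniform capacities [20]. Dai and Li [7] recently handled hard non-uniform CkM, with factor $O(1/\epsilon^5)$ and running time polynomial in the input size and $1/\epsilon$.

The first results with $(1+\epsilon)k$ facilities for k-means are due to Cheng, Mo and Ding [5]. For uniform capacities in general metrics their factor is polylogarithmic in $1/\epsilon$. In bounded doubling dimension they also treat soft non-uniform k-means and hard non-uniform k-median. Hard non-uniform k-means is not covered even there [5, Table 1].

**Capacity violation:** For CkM with $k$ facilities and capacities enlarged by $1+\epsilon$, constant factors were given by Byrka *et al.* [4] for uniform capacities, and by Demirci and Li [9] and Dai and Li [7] in general.

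Local search gives a $(3+\epsilon)$ factor for uncapacitated k-median [3], but for CkM it has needed many extra facilities. For uniform capacities, Korupolu *et al.* [17] obtained a $(1+\alpha)$ factor with $(5+5/\alpha)k$ facilities. Grover, Gupta and Pancholi [13] obtained $5+\epsilon$ with $3k$ facilities, and Gupta and Pancholi [15] reduced the number to $8k/3$. Grover *et al.* asked whether local search can reach $(1+\epsilon)k$ facilities, and whether it can handle non-uniform capacities.

We answer both questions with one algorithm, which also covers k-means. Let $\mathrm{OPT}$ be the least sum of $q$-th powers of distances achievable with at most $k$ facilities.

**Theorem 1.** *Fix an integer $q\ge1$ and $\epsilon\in(0,1]$. For metric instances with unit demands and arbitrary hard capacities, a deterministic polynomial time local search algorithm opens at most $(1+\epsilon)k$ facilities, respects every capacity, and has cost $O(\epsilon^{1-2q})\cdot\mathrm{OPT}$. The hidden constant depends only on $q$.*

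For $q=1$ this improves the factors of [7, 20]. Unlike in [7], the degree of our running time depends on $\epsilon$. For uniform capacities the factors of [5] are better than ours.

Our search departs from that of [13] in using a chosen starting solution and a modified objective. The next theorem shows that merely allowing larger swaps would not suffice.

**Theorem 2.** *Let $\beta\in[1,2)$ be rational and let $p,N\ge1$ be integers. There is an instance of hard CkM with at most two distinct capacities, and a set $\mathcal S$ of $\beta k$ facilities of cost at least $N\cdot\mathrm{OPT}>0$, that cannot be improved by closing at most $p$ facilities and opening at most as many.*

**High Level Idea:** We start with $2k$ facilities and repeatedly make a small exchange that closes more facilities than it opens. To show that a cheap exchange exists, we transport the current loads to the optimal loads along a forest and cut the forest into small pieces. Such forests go back to Pál *et al.* [22]. Cutting them into bounded pieces is used by Friggstad and Wu [10] and by Cheng *et al.* [5].

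The difficulty for $q>1$ comes from facilities that are open in both solutions. They may be full, so making room means pushing clients along a chain of them. For $q=1$ the chain can be shortcut at no cost. For $q>1$ it cannot, and passing to a forest may put far more demand on a chain than it has clients to push.

We therefore let demand travel along paths. We charge for the arcs used, and also for the traffic at each of at most $k$ sites where the clients are gathered. Lemma 1 shows that these charges bound the true cost up to a constant. It is a discrete counterpart of the comparison between Wasserstein distances and negative Sobolev norms due to Peyre [23] and Ledoux [18]. The charges form a convex function of at most $k+1$ linear quantities. Lemma 2 gives an exchange that changes each of these quantities only slightly, so that a smoothed version of the function behaves almost linearly (Lemma 3).

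## 2 Notation and preliminaries

### 2.1 Capacitated k-median and k-means problems

Let $\mathcal F$ be the facilities, $\mathcal C$ the clients and $c$ a rational metric on $\mathcal F\cup\mathcal C$. Distinct points may be at distance zero. Put $n=|\mathcal F|+|\mathcal C|$. Every client has unit demand, and facility $i$ has a positive integer capacity $u_i$.

For $\mathcal S\subseteq\mathcal F$, let $cost(\mathcal S)$ be the minimum of $\sum_j c(\pi(j),j)^q$ over assignments $\pi:\mathcal C\to\mathcal S$ that respect the capacities. It is infinite if there is no such assignment. We assume that the instance is feasible. Fix an optimal set $\mathcal O$ with $|\mathcal O|\le k$, and let $\ell^*_i$ be the load of facility $i$ in an optimal assignment to $\mathcal O$. Constants in $O(\cdot)$ depend only on $q$.

For non-negative mass vectors $\mu,\nu$ of equal total, let $W(\mu,\nu)^q$ be the least cost of transporting $\mu$ to $\nu$ when a unit moved from $x$ to $y$ costs $c(x,y)^q$. We use the standard facts that $W$ satisfies the triangle inequality and that, for $\xi\ge0$,

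$$W(2\mu,2\nu)=2^{1/q}\,W(\mu,\nu),\qquad W(\mu+\xi,\nu+\xi)\le W(\mu,\nu).\tag{1}$$

Let $\mathbf 1_{\mathcal C}$ place unit mass on each client. Suppose $\ell$ is a vector of total mass $|\mathcal C|$, supported on $\mathcal S$, with $0\le\ell_i\le u_i$. By integrality of the transportation problem, $cost(\mathcal S)\le W(\mathbf 1_{\mathcal C},\ell)^q$.

### 2.2 Local search paradigm

Given an integer $p$, we call $\mathcal S'$ a *neighbour* of $\mathcal S$ if $|\mathcal S'|<|\mathcal S|$ and the symmetric difference of the two sets has at most $p$ elements. Solutions are compared by a potential $\Phi$ instead of their cost, as in non-oblivious local search [16].

The paradigm:

1. Compute a starting solution $\mathcal S=\mathcal S_0$.
2. While $|\mathcal S|>(1+\epsilon)k$, replace $\mathcal S$ by a neighbour $\mathcal S'$ with $\Phi(\mathcal S')<\Phi(\mathcal S)$.

We must show that the search cannot get stuck, and that a small potential implies a small cost.

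## 3 $(O(\epsilon^{1-2q}),\,1+\epsilon)$ algorithm

The parameters are

$$p=\lfloor 36/\epsilon\rfloor+1,\qquad \gamma=10q+2,\qquad M=6\exp(\gamma+4),\qquad K=288\,q^3M/\epsilon .$$

We assume

$$k\ge 16q^2p/\epsilon^2,\tag{2}$$

since otherwise all sets of at most $k$ facilities can be tried in polynomial time.

**Sites.** Gupta and Tangwongsan [14] show that swap local search approximates uncapacitated $k$-clustering within $O(q)$ in the $\ell_q$ norm of the distances. Apply it to $\mathcal C$, with centers chosen among the clients. Replacing each facility of $\mathcal O$ by its nearest client at most doubles each client's distance. So we obtain a set $V$ of at most $k$ *sites* with $\sum_j c(j,V)^q=O(\mathrm{OPT})$.

Move every client to a nearest site. Let $b_v$ be the resulting demand at $v$, and discard sites with $b_v=0$. By the triangle inequality for $W$,

$$W(\mathbf 1_{\mathcal C},b)^q=O(\mathrm{OPT}),\qquad W(b,\ell^*)^q=O(\mathrm{OPT}).\tag{3}$$

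Call $r>0$ *valid* if $W(b,\ell^*)^q\le kr^q$. We guess a valid $r$, as explained in the proof of Theorem 1, and divide all distances by it. Until that proof, $W(b,\ell^*)^q\le k$.

**Routings.** Form a network on the disjoint union of $V$ and $\mathcal F$. For every site $v$ and facility $i$ it has arcs $(v,i)$ and $(i,v)$ of length $c(v,i)$. Write $c_e$ for the length of arc $e$ and $v(e)$ for its end in $V$.

A *routing for $\mathcal S$* is a flow $f\ge0$ such that:

- the net outflow at each site $v$ is $b_v$;
- the net inflow $\ell_i(f)$ at facility $i$ lies in $[0,u_i]$ if $i\in\mathcal S$, and is zero otherwise.

Flow may pass through any node, including a closed facility. A routing is *direct* if it uses only arcs from sites to facilities.

For a vector $f$ on the arcs, define the linear functions

$$E(f)=\sum_e f_e\,c_e^q,\qquad x_v(f)=b_v^{1/q-1}\sum_{e:\,v(e)=v}f_e\,c_e\quad(v\in V).$$

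We call $x_v(f)$ the *traffic* at $v$. An optimal transport from $b$ to $\ell^*$ is a direct routing $f^*$ for $\mathcal O$ with $E(f^*)\le k$.

**Starting solution.** We follow the extreme point idea of Aardal *et al.* [1]. Among direct routings $f$ for $\mathcal F$ with $E(f)\le k$, find an extreme point $f^0$ minimizing $\sum_i\ell_i(f)/u_i$. Let $\mathcal S_0$ be the set of facilities with positive load in $f^0$. If $|\mathcal S_0|\le(1+\epsilon)k$, we return $\mathcal S_0$.

**Potential.** We use a shifted power, a kind of smoothing familiar from online load balancing (see e.g. [21]). For $z\ge0$ and $f\ge0$ let

$$\theta(z)=\frac Kq\Big[\Big(1+\frac zK\Big)^q-1\Big],\qquad \Theta(f)=k+E(f)+\sum_{v\in V}\theta(x_v(f)).$$

The function $\Theta$ is convex and non-decreasing, and $\theta'(z)=(1+z/K)^{q-1}\ge1$. For a set $\mathcal S$ of $k+t$ facilities, put

$$\tau=\tau(\mathcal S)=\Big(\sqrt{t/k}-\sqrt\epsilon/2\Big)^2,$$

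$$\Psi(\mathcal S)=\min\{\Theta(\tau f): f\text{ is a routing for }\mathcal S\},\qquad \Phi(\mathcal S)=\ln\Psi(\mathcal S)+\gamma\tau-\sqrt{\epsilon/\tau}.$$

Both $\Psi$ and $\Phi$ are infinite if there is no routing. Removing cycles does not increase $\Theta$, so we may restrict to $f_e\le n$, and the minimum is attained. The factor $\tau$ shrinks as facilities are closed, and this pays for the longer routes.

The algorithm runs the paradigm of Section 2.2 with these $p$, $\mathcal S_0$ and $\Phi$.

### 3.1 Analysis

**Claim 1.** $|\mathcal S_0|\le2k$.

*Proof.* The routing $f^*$ is feasible for the linear program, so its optimum is at most $k$. Let $n_1$ facilities be full in $f^0$ and let $n_2$ be partly used. An extreme point has at most $|V|+n_1+1$ positive variables, and every used facility accounts for at least one. Hence $n_2\le k+1$. Also $n_1\le k$, and $n_1\le k-1$ if $n_2>0$. ∎

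By (2), $p\le\epsilon k/16$. So every set whose potential is evaluated has $\frac{15}{16}\epsilon k\le t\le k$, and therefore

$$\epsilon/16\le\tau\le1.\tag{4}$$

**Claim 2.** *For $z\ge0$ we have $z^q/(qK^{q-1})\le\theta(z)\le z\theta'(z)\le q\theta(z)$. Every direct routing $f$ with $E(f)\le k$ satisfies $\sum_v x_v(f)\,\theta'(x_v(f))\le4k$.*

*Proof.* Put $y=z/K$. The three inequalities follow respectively from $y^q\le(1+y)^q-1$, from convexity with $\theta(0)=0$, and from $y(1+y)^{q-1}\le(1+y)^q-1$.

In a direct routing the arcs at $v$ carry $b_v$ in total. Jensen's inequality gives $x_v(f)^q\le\sum_{v(e)=v}f_ec_e^q$. Thus $\sum_vx_v(f)^q\le k$. Since $|V|\le k$, Hölder's inequality gives $\sum_vx_v(f)\le k$. As $K\ge2q$, we have $\theta'(z)\le3$ for $z\le2$ and $\theta'(z)\le z^{q-1}$ for $z\ge2$. So $z\theta'(z)\le3z+z^q$, and summing over $v$ finishes the proof. ∎

In particular $\Psi(\mathcal S_0)\le\Theta(f^0)\le6k$. Together with (4), this gives

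$$\Phi(\mathcal S)\le\Phi(\mathcal S_0)\quad\Longrightarrow\quad\Psi(\mathcal S)\le Mk.\tag{5}$$

We next show that a routing can be replaced by an assignment with the same loads.

**Lemma 1.** *Every routing $f$ satisfies*
$$W(b,\ell(f))^q\le(5q)^q\Big(E(f)+\sum_vx_v(f)^q\Big).$$

*Proof.* Write $\ell=\ell(f)$ and $R_v=b_v^{-1}\sum_{v(e)=v}f_ec_e$, so that $x_v(f)^q=b_vR_v^q$. For an arc with $f_e>0$, let $\rho_e=c_e/R_{v(e)}$ if $c_e>0$, and $\rho_e=0$ otherwise. Then

$$c_e=\rho_eR_{v(e)},\qquad\sum_{v(e)=v}f_e\rho_e\le b_v.\tag{6}$$

Decompose $f$ into cycles and simple paths from sites to facilities, and discard the cycles. A total of $b_v$ starts at each site $v$, and a total of $\ell_i$ ends at each facility $i$.

For each path, lay consecutive half-open intervals of lengths $\rho_e$ on the real line, in the order of its arcs. Choose $\omega$ uniformly in $[0,1)$, and *mark* an arc of the path if its interval meets $\omega+\mathbb Z$. This happens with probability at most $\rho_e$. For each marked arc $e$, cut the path at $v(e)$, unless the path starts there. Let $y_v$ be the expected amount of flow cut at $v$. By (6), $y_v\le b_v$.

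Consider one of the resulting segments. Only its first and last arcs can be marked. Its unmarked arcs are consecutive and their intervals avoid $\omega+\mathbb Z$, so their values $\rho_e$ sum to at most 1. By Jensen's inequality, the $q$-th power of their total length is at most $\sum\rho_eR_{v(e)}^q$. Hence the $q$-th power of the distance between the ends of the segment is at most

$$3^{q-1}\sum_{e\text{ in the segment}}\big(c_e^q+\rho_eR_{v(e)}^q\big).$$

Send the flow of each segment straight from its start to its end, and average over $\omega$. This transports $b+y$ to $\ell+y$. Adding $b-y\ge0$ to both vectors and using (1) and (6), we get

$$W(2b,b+\ell)^q\le3^{q-1}\Big(E(f)+\sum_vb_vR_v^q\Big).$$

It remains to remove the extra copy of $b$. By (1) and the triangle inequality,

$$2^{1/q}W(b,\ell)=W(2b,2\ell)\le W(2b,b+\ell)+W(b+\ell,2\ell)\le W(2b,b+\ell)+W(b,\ell).$$

Since $2^{1/q}-1\ge(\ln2)/q$ and $3/\ln2<5$, the lemma follows. ∎

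The next lemma supplies the exchange. It bounds both the price per facility saved and the total price.

**Lemma 2.** *Let $|\mathcal S|=k+t\le2k$, let $0<m<t$, and let $f$ be a routing for $\mathcal S$. Let $\lambda$ be a linear function on arc vectors whose coefficients are non-negative and equal on opposite arcs. Put $D=\lambda(f)+\lambda(f^*)$. There are a set $\mathcal S'$ and a vector $h\ge0$ such that:*

1. *$f+h$ is a routing for $\mathcal S'$;*
2. *$g=|\mathcal S|-|\mathcal S'|\ge1$, and the two sets differ in at most $18k/m+1$ facilities;*
3. *$\lambda(h)\le gD/(t-m)$ and $\lambda(h)\le6D/m$.*

*Proof.* Write $\ell=\ell(f)$. Call facility $i$ a *source* if $\ell_i>\ell_i^*$ and a *sink* if $\ell_i<\ell_i^*$.

*The forest.* Reverse $f$ and add $f^*$. The result has $\lambda$-value $D$, is balanced at every site, and has net outflow $\ell_i-\ell_i^*$ at facility $i$. So the surpluses of the sources can be transported to the sinks, along $\lambda$-shortest paths, at total price at most $D$.

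Take an optimal extreme point of this transportation problem. Its support is a forest $H$, which we regard as having vertex set $\mathcal S\cup\mathcal O$. It has fewer than $3k$ edges. For an edge $ij$ of $H$, let $h_{ij}$ be the corresponding path flow in the network. Then $\sum_{ij}\lambda(h_{ij})\le D$.

For a subgraph $T$ of $H$, let $h_T$ be the sum of $h_{ij}$ over its edges. In $f+h_T$, the net inflow of facility $i$ lies between $\ell_i$ and $\ell_i^*$, and hence in $[0,u_i]$. It equals $\ell_i$ if $T$ contains no edge at $i$. It equals $\ell_i^*$ if $T$ contains every edge of $H$ at $i$.

*The pieces.* Give edge $ij$ the weight

$$\frac m2\Big(\frac1{3k}+\frac{\lambda(h_{ij})}D\Big),$$

omitting the second term if $D=0$. The total weight is at most $m$. First delete every edge of weight at least 1, and call its source *spoiled*.

Now root each remaining tree. While a tree has weight at least 1, take a deepest vertex $i$ whose subtree has weight at least 1. A *branch* at $i$ consists of the edge to a child and the subtree of that child, so it has weight less than 2. Collect branches at $i$ until their weight first reaches 1. Detach them, with a copy of $i$, as a *piece*, and call $i$ spoiled. The vertex $i$ also stays in the tree. When the tree has weight less than 1, what remains of it is also a piece, possibly a single vertex.

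The pieces are edge-disjoint trees of weight less than 3. So each piece $T$ has at most $18k/m+1$ vertices and satisfies $\lambda(h_T)\le6D/m$. Each deletion or detachment removes weight at least 1, so there are at most $m$ of these operations.

*The exchanges.* Let $A_T$ be the set of unspoiled vertices of $T$ in $\mathcal S\setminus\mathcal O$. Let $B_T$ be the set of all vertices of $T$ in $\mathcal O\setminus\mathcal S$. A vertex $i\in A_T$ has $\ell_i^*=0$, so it is not a sink. Being unspoiled, it has all its edges in $T$. Therefore $f+h_T$ is a routing for $(\mathcal S\setminus A_T)\cup B_T$.

Put $g_T=|A_T|-|B_T|$. An operation can spoil one vertex of $\mathcal S\setminus\mathcal O$, or create one more copy of a vertex of $\mathcal O\setminus\mathcal S$, but it cannot do both. Hence

$$\sum_Tg_T\ \ge\ |\mathcal S\setminus\mathcal O|-|\mathcal O\setminus\mathcal S|-m\ \ge\ t-m>0.$$

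Since $\sum_T\lambda(h_T)\le D$, some piece with $g_T\ge1$ has $\lambda(h_T)\le g_TD/(t-m)$. This piece gives $\mathcal S'$ and $h$. ∎

We can now show that the search does not get stuck.

**Lemma 3.** *If $(1+\epsilon)k<|\mathcal S|\le2k$ and $\Psi(\mathcal S)\le Mk$, then $\mathcal S$ has a neighbour $\mathcal S'$ with $\Phi(\mathcal S')\le\Phi(\mathcal S)-1/(3k)$.*

*Proof.* Write $|\mathcal S|=k+t$, $\sigma=\sqrt{t/k}$ and $a=\sqrt\epsilon/2$. Then $\sigma>2a$ and $\tau=(\sigma-a)^2>\epsilon/4$. Let $f$ attain $\Psi=\Psi(\mathcal S)$, and put $z_v=\tau x_v(f)$. The derivative of $\Theta$ at $\tau f$ is

$$\lambda(h)=E(h)+\sum_v\theta'(z_v)\,x_v(h).$$

Since $\theta'$ is non-decreasing, $y\theta'(z)\le z\theta'(z)+y\theta'(y)$ for all $y,z\ge0$. Claim 2 therefore gives

$$\tau\lambda(f)\le q\Psi,\qquad\lambda(f^*)\le k+q\sum_v\theta(z_v)+4k\le5q\Psi.\tag{7}$$

So $D=\lambda(f)+\lambda(f^*)$ satisfies $\tau D\le6qMk$.

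Apply Lemma 2 with $m=a\sigma k$. Here $\epsilon k/2<m<t$, so the resulting set $\mathcal S'$ is a neighbour of $\mathcal S$. Define $\sigma'$ and $\tau'$ from $\mathcal S'$ in the same way as $\sigma$ and $\tau$, and let $\Delta=\tau-\tau'$. Then

$$g/k=(\sigma-\sigma')(\sigma+\sigma'),\qquad\Delta=(\sigma-\sigma')(\sigma+\sigma'-2a).$$

As $\sigma>2a$ and $\sigma'\ge3a/2$, it follows that $1/(3k)\le\Delta\le p/k$. Using $t-m=k\sigma(\sigma-a)$, we also have

$$\frac{\tau'g}{t-m}=\frac{(\sigma'-a)^2(\sigma-\sigma')(\sigma+\sigma')}{\sigma(\sigma-a)}\le2(\sigma'-a)(\sigma-\sigma')\le\Delta.$$

The first bound in part 3 of Lemma 2 thus gives

$$\tau'\lambda(h)\le\Delta D.\tag{8}$$

The second bound controls the change in each traffic. Since $\theta'\ge1$ and $m\ge k\sqrt{\epsilon\tau}/2$,

$$\tau x_v(h)\le\tau\lambda(h)\le\frac{72qM}{\sqrt{\epsilon\tau}}=\kappa K,\qquad\text{where }\ \kappa=\frac{\sqrt{\epsilon/\tau}}{4q^2}\le\frac1{2q^2}.$$

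So $z_v'=\tau'x_v(f+h)$ satisfies $(\tau'/\tau)z_v\le z_v'\le z_v+\kappa K$. Consequently

$$1-\frac{q\Delta}\tau\ \le\ \Big(\frac{\tau'}\tau\Big)^{q-1}\le\ \frac{\theta'(z_v')}{\theta'(z_v)}\ \le\ (1+\kappa)^{q-1}\le\ 1+2q\kappa\ \le\ 2.$$

Let $\lambda'$ be the derivative of $\Theta$ at $\tau'(f+h)$. On non-negative vectors it lies between $(1-q\Delta/\tau)\lambda$ and $(1+2q\kappa)\lambda$. By convexity, then (8), and then (7),

$$
\begin{aligned}
\Psi(\mathcal S')-\Psi&\le\Theta(\tau'(f+h))-\Theta(\tau f)\ \le\ \tau'\lambda'(h)-\Delta\lambda'(f)\\
&\le\Delta\Big[\Big(2q\kappa+\frac{q\Delta}\tau\Big)\lambda(f)+2\lambda(f^*)\Big]\\
&\le\Delta\Psi\Big[\frac{\sqrt\epsilon}{2\tau^{3/2}}+\frac{q^2\Delta}{\tau^2}+10q\Big].
\end{aligned}
$$

By (2), $q^2\Delta/\tau^2\le16q^2p/(\epsilon^2k)\le1$. Hence

$$\ln\Psi(\mathcal S')-\ln\Psi\le\Delta\Big[\frac{\sqrt\epsilon}{2\tau^{3/2}}+10q+1\Big].$$

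The term $\gamma\tau$ of the potential falls by $(10q+2)\Delta$. By the mean value theorem, the term $-\sqrt{\epsilon/\tau}$ falls by at least $\Delta\sqrt\epsilon/(2\tau^{3/2})$. So $\Phi(\mathcal S')\le\Phi(\mathcal S)-\Delta$. ∎

*Proof of Theorem 1.* Suppose $r$ is valid. If $\mathcal S_0$ is returned at once, then $W(b,\ell(f^0))^q\le k$.

Otherwise, (5) and Lemma 3 show that the search continues until $|\mathcal S|\le(1+\epsilon)k$, and that the final set has $\Psi(\mathcal S)\le Mk$. Let $f$ attain this value. By (4) and Claim 2,

$$E(f)\le\frac{16Mk}\epsilon,\qquad\sum_vx_v(f)^q\le\Big(\frac{16}\epsilon\Big)^q qK^{q-1}Mk.$$

Since $K=O(1/\epsilon)$, Lemma 1 gives $W(b,\ell(f))^q=O(\epsilon^{1-2q}k)$.

In either case, undoing the scaling and using (3) yields

$$cost(\mathcal S)=O\big(\mathrm{OPT}+\epsilon^{1-2q}\,kr^q\big).\tag{9}$$

It remains to guess $r$. Let $c_{\min}$ and $c_{\max}$ be the smallest and largest positive distances. (If there are none, open the $k$ largest facilities.)

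- If $\mathrm{OPT}>0$, then $c_{\min}^q\le\mathrm{OPT}\le nc_{\max}^q$. By (3), some valid power of two $r$ has $kr^q$ within a constant factor of $\mathrm{OPT}$.
- If $\mathrm{OPT}=0$, every $r$ is valid. For small enough $r$ the bound (9) is below $c_{\min}^q$, which forces $cost(\mathcal S)=0$.

So it suffices to try polynomially many powers of two. We abandon any run in which the linear program is infeasible or the search gets stuck, and return the cheapest solution found.

Finally, consider the running time. A run makes at most $k$ moves, and each move examines $n^{O(1/\epsilon)}$ neighbours. The value $\Psi(\mathcal S')$ is the minimum of a convex polynomial of degree $q$, with non-negative coefficients, over a bounded rational polytope. The ellipsoid method [12] therefore computes $\Phi(\mathcal S')$ to additive error $1/(12k)$ in polynomial time. We move to the neighbour with the least computed value. For valid $r$, Lemma 3 shows that the true potential then falls by at least $1/(6k)$, so the analysis above applies. ∎

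### 3.2 Swaps from an arbitrary starting solution

*Proof of Theorem 2.* Let $\delta=1/(N+1)$. Choose an integer $U\ge2p/(2-\beta)$ such that $\beta U$ is an integer. Bipartite graphs with any two prescribed degrees, each at least 2, and arbitrarily large girth exist [11]. Take such a graph $G$ with girth at least $4/\delta+6$, degree $U$ on one side $\mathcal S$, and degree $\beta U$ on the other side $\mathcal O$. Put $k=|\mathcal O|$, so that $|\mathcal S|=\beta k$.

Every vertex is a facility with capacity equal to its degree. Every edge has length 1 and carries one client, at distance $\delta$ from its end in $\mathcal O$. Distances are shortest path distances. Then $\mathrm{OPT}=\delta|\mathcal C|$ and $cost(\mathcal S)=(1-\delta)|\mathcal C|=N\cdot\mathrm{OPT}$.

Let $\mathcal S'=(\mathcal S\setminus A)\cup B$, where $A\subseteq\mathcal S$, $B\subseteq\mathcal O$ and $|B|\le|A|\le p$. Let $d(i)$ be the distance from $i$ to $B$ in $G-A$, possibly infinite. Define prices

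$$y_o=1\quad(o\in B),\qquad y_s=\min\{2,\ \delta(d(s)-1)\}\quad(s\in\mathcal S\setminus A).$$

Put $\phi_j=\min_{i\in\mathcal S'}(c(i,j)+y_i)$. The prices are non-negative, so

$$cost(\mathcal S')\ge\sum_j\phi_j-\sum_{i\in\mathcal S'}u_iy_i.\tag{10}$$

Let client $j$ lie on the edge $so$, with $s\in\mathcal S$ and $o\in\mathcal O$. Any open facility $i$ other than $o$ and the neighbours of $o$ has $c(i,j)+y_i\ge3-\delta$. There are two cases.

1. Suppose $s\notin A$. Every other open neighbour $s'$ of $o$ is at distance $1+\delta$ from $j$ and has $y_{s'}\ge y_s-2\delta$. If $o\in B$, then $y_s=0$ and $c(o,j)+y_o=1+\delta$. Hence $\phi_j\ge1-\delta+y_s$.
2. Suppose $s\in A$. Then $\phi_j\ge1-\delta$. If moreover $d(o)\ge2/\delta+2$, then $o\notin B$ and all open neighbours of $o$ have price 2, so $\phi_j\ge3-\delta$.

Fix $s\in A$. Two neighbours of $s$ cannot both be at distance less than $2/\delta+2$ from the same vertex of $B$ in $G-A$, since this would give a cycle shorter than the girth. So at least $U-p$ clients of $s$ have $\phi_j\ge3-\delta$.

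Substituting into (10), the prices $y_s$ cancel, and

$$cost(\mathcal S')\ \ge\ (1-\delta)|\mathcal C|+2(U-p)|A|-\beta U|B|\ \ge\ cost(\mathcal S).\qquad∎$$

## 4 Conclusion and future work

For fixed $q$ and $\epsilon$, local search on a modified objective approximates metric clustering with non-uniform hard capacities within $O(\epsilon^{1-2q})$, using $(1+\epsilon)k$ facilities and violating no capacity. This answers the two questions of Grover *et al.* [13] and covers the k-means case left open in [5]. Ordinary swap search from an arbitrary start has no such guarantee, even for k-median.

Our analysis needs the extra facilities in order to cut the exchange forest, and it gives no constant factor with exactly $k$ facilities. We also do not know whether the running time can be made polynomial in $1/\epsilon$, or whether the method extends to all monotone symmetric norms of the distances.
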